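# A Dynamical Phase Transition in the High-Dimensional Edwards–Anderson Spin Glass

Claude

*Autonomous unpublished manuscript*

Two Glauber dynamics (Gibbs Samplers) for the nearest-neighbor $\pm J$ spin glass in dimension $d$ are driven by the same noise, each starting in equilibrium. They are known to merge quickly when $2d\tanh\beta<1$. We prove that this threshold is asymptotically sharp as $d\to\infty$. Let $(1+\varepsilon)/2d\le\beta\le B/\sqrt d$ and $d\ge d_0(\varepsilon,B)$. Then on $\mathbb Z^d$ two independent samples keep a positive distance forever, and so do two samples that differ by an arbitrarily dilute random resampling. On a torus with $N$ sites, the coupling time of independent samples exceeds $\exp(N^{1-7/d})$ with high probability. For $\beta=b/2d$ with $b>1$ fixed we compute the long-time distance to leading order as $d\to\infty$, and to this order it does not depend on the initial distance. Finally, for large $d$ the mixing time remains polynomial in $N$, with high probability, up to $\beta=c_0/\sqrt{d\log d}$. The transition is therefore not a transition to slow mixing.

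**KEY WORDS:** Gibbs Sampler; coupling; damage spreading; Edwards–Anderson model; renormalization.

## INTRODUCTION

In 1987 Derrida and Weisbuch [8] simulated two copies of the three-dimensional $\pm J$ spin glass with identical thermal noise. At high temperature the copies merged. In an intermediate range of temperatures their distance settled at a positive value that did not depend on the initial distance. At still lower temperature it appeared to depend on the initial distance. The failure to merge is now called *damage spreading*. It obstructs coupling from the past [3], and its threshold has been measured in dimensions two to five [12, 15, 16].

Cassandro, Galves, and Picco [5] and Frigessi and den Hollander [11] proved transitions of this kind for a caricature in which the configurations have independent two-valued energies. In ref. 11 the coupling time jumps from polynomial to stretched exponential, and this is proposed as a guide to realistic models. For the Edwards–Anderson model itself, the rigorous results known to us cover only the merging side. They come from Dobrushin's condition or path coupling and reach $\beta\approx1/2d$ [12, 16].

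In this paper we treat the Edwards–Anderson model in a fixed, sufficiently large dimension, with both copies started in equilibrium. We establish the following.

**A.** *The transition exists and sets in at $\beta\sim1/2d$.* Damage spreads for $(1+\varepsilon)/2d\le\beta\le B/\sqrt d$, and the coupling time is at least stretched exponential. Since $B$ is arbitrary, this range extends beyond the predicted spin-glass transition at $\beta\sim1/\sqrt{2d}$.

**B.** *The long-time distance has an explicit scaling limit.* For $\beta=b/2d$ with $b>1$ it is $(\kappa(b)+o(1))/2d$ as $d\to\infty$, however small the density of the initial random perturbation.

**C.** *The coupling time does not measure convergence to equilibrium.* For $(1+\varepsilon)/2d\le\beta\le c_0/\sqrt{d\log d}$ the coupling is stretched exponentially slow, while the mixing time is polynomial. So the expectation voiced in ref. 11, that the coupling inequality is roughly sharp for natural couplings, fails for this model. A gap of this kind was found earlier for a chain on matchings [13].

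Results A and B are the main contribution. They confirm in high dimension the two upper regimes of ref. 8, with independence of the initial distance proved to leading order. The mixing bound in C combines known methods.

Section 1 gives the model and the theorems. Section 2 contains estimates on the random medium. Section 3 constructs a Lyapunov function for the damage, and Section 4 uses it to prove A. Sections 5 and 6 prove B and C.

## 1. MODEL AND THEOREMS

### 1.1. Random Energy

The lattice is either $\mathbb Z^d$ or the torus of even side $L$ with $N=L^d$ sites. Put $\Delta=2d$. The couplings $J_{xy}=J_{yx}$ on nearest-neighbor pairs $x\sim y$ are independent uniform signs, and $J_{xy}=0$ for all other pairs. The local field of a configuration $\sigma$ of $\pm1$ spins is $h_x(\sigma)=\sum_yJ_{xy}\sigma_y$. On the torus the Gibbs measure is

$$\mu_J(\sigma)\propto\exp\big(\tfrac12\beta\langle\sigma,J\sigma\rangle\big).$$

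On $\mathbb Z^d$ we fix any weak limit point, as $L\to\infty$, of the joint law of $(J,\sigma)$, and let $\mu_J$ be the conditional law of $\sigma$. This is a translation-covariant Gibbs measure. No estimate depends on the choice of limit point.

### 1.2. Random Dynamics

Each site has a rate-one Poisson clock, and each ring carries an independent mark $u$, uniform on $(-1,1)$. At a ring of $x$, the spin $\sigma_x$ is set to $+1$ if $u<\tanh\beta h_x(\sigma)$ and to $-1$ otherwise. The measure $\mu_J$ is reversible. On the torus, one unit of time corresponds on average to $N$ steps of the Gibbs Sampler.

### 1.3. Coupling

We run two copies $\sigma(t)$ and $\xi(t)$ with the same clocks and marks, and draw $\sigma(0)$ from $\mu_J$. There are three ways of choosing $\xi(0)$.

- The *independent start*, labeled $\alpha=*$: given $J$, draw $\xi(0)$ independently from $\mu_J$.
- The *$\mathcal A$-start*, for a set $\mathcal A$ inside the even or the odd sublattice: resample the spins of $\sigma(0)$ in $\mathcal A$ from their conditional Gibbs law.
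- The *$\alpha$-start*, for $0<\alpha\le1$: choose a sublattice by a fair coin, put each of its sites in $\mathcal A$ independently with probability $\alpha$, and use the $\mathcal A$-start.

In each case both copies have law $\mu_J$ at all times. The symbols $P$ and $E$ refer to all the randomness, including $J$. The *distance* and the *coupling time* are

$$\rho_\alpha(t)=P(\sigma_0(t)\ne\xi_0(t)),\qquad\tau=\inf\{t:\sigma(t)=\xi(t)\}.$$

Note that $\rho_\alpha(0)\le\alpha/2$ for $0<\alpha\le1$.

### 1.4. Theorems

Fix $0<\varepsilon\le1$ and $B<\infty$. We distinguish two regimes:

I: $\quad2d\tanh\beta<1$.

II: $\quad(1+\varepsilon)/2d\le\beta\le B/\sqrt d$.

The first theorem is classical and is included for comparison.

**Theorem 1.** In regime I, $\rho_\alpha(t)\le e^{-(1-2d\tanh\beta)t}$. On the torus, $\tau=O(\log N)$ with probability tending to 1.

**Theorem 2.** There is $d_0(\varepsilon,B)$ such that the following hold in regime II for $d\ge d_0$.

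(i) On $\mathbb Z^d$, for every $\alpha\in(0,1]\cup\{*\}$,

$$d^{-2}\le\liminf_{t\to\infty}\rho_\alpha(t)\le\limsup_{t\to\infty}\rho_\alpha(t)\le C\beta^2d,$$

where $C$ is an absolute constant.

(ii) On $\mathbb Z^d$, if $\xi(0)$ is $\sigma(0)$ with the spin at the origin flipped, then $P(\tau=\infty)>0$.

(iii) On the torus, for the independent start,

$$\lim_{N\to\infty}P\big(\tau>\exp(N^{1-7/d})\big)=1.$$

For $b>1$ let $\kappa(b)$ be the unique positive solution of

$$e^{-\kappa}\,[I_0(\kappa)+I_1(\kappa)]=1/b,\tag{1.1}$$

where $I_0$ and $I_1$ are modified Bessel functions.

**Theorem 3.** Fix $b>1$ and let $\beta=b/2d$. On $\mathbb Z^d$,

$$\lim_{d\to\infty}\ \sup_{\alpha\in(0,1]\cup\{*\}}\ \limsup_{t\to\infty}\,|2d\,\rho_\alpha(t)-\kappa(b)|=0.$$

**Theorem 4.** There are absolute constants $c_0>0$ and $d_1$ such that, for $d\ge d_1$ and $\beta\le c_0/\sqrt{d\log d}$, the worst-case total variation mixing time on the torus is at most $N^{C(d)}$, with probability over $J$ tending to 1 as $N\to\infty$.

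In Theorem 3 time tends to infinity before the dimension does. The limiting transition is continuous, since $\kappa(b)\sim2(b-1)$ as $b\downarrow1$.

Our value of $d_0$ is very large, and $d=2,3$ remain open. We do not prove that there is a single critical point at fixed $d$, or that the coupling time is fully exponential in $N$.

### 1.5. Discussion

Call a site *damaged* if the two copies differ there. For $\beta=b/2d$ the typical size of $\beta h_x$ is $d^{-1/2}$. An isolated damaged site therefore heals at rate 1 and damages each of its $2d$ neighbors at rate about $\beta$. This explains the threshold $b=1$.

At density $\kappa/2d$, a site should have a Poisson($\kappa$) number of damaged neighbors, acting with random signs. If $S$ is the sum of these signs, the balance condition is $\kappa=bE|S|$, which is (1.1). Closed equations of this type are exact for strongly diluted asymmetric networks, where feedback is absent [7].

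On the lattice there are three obstacles to this argument.

1. Damage of opposite signs cancels, so the process is not monotone. In this it resembles branching annihilating random walk [4].
2. The medium contains arbitrarily large unfrustrated regions, which can order and then resist damage.
3. The damage is driven by the spins, whose time correlations we cannot control at the low-temperature end of regime II.

Section 3 deals with the first obstacle. Section 4 deals with the other two by a block construction (see ref. 9 for the general method), iterated over infinitely many scales so that no decorrelation in time is needed.

## 2. DAMAGE PROCESS AND RANDOM MEDIUM

### 2.1. Markov Structure

Put

$$\delta_x=\tfrac12(\sigma_x-\xi_x),\qquad\eta_x=|\delta_x|,\qquad S_x=\sum_yJ_{xy}\delta_y,\qquad k_x=\sum_{y\sim x}\eta_y.$$

At a ring of $x$, the variable $\delta_x$ becomes $\operatorname{sgn}S_x$ with probability

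$$p_x=\tfrac12|\tanh\beta h_x(\sigma)-\tanh\beta h_x(\xi)|$$

and becomes 0 otherwise. We write $\mathcal L$ for the generator of the pair at fixed $J$. For translation-invariant starts,

$$\rho'(t)=-\rho(t)+Ep_0(t).\tag{2.1}$$

Changing one neighbor at a time gives $p_x\le k_x\tanh\beta$. Together with $P(\tau>t)\le N\rho(t)$, this proves Theorem 1.

**Lemma 1.** The distance $\rho_\alpha(t)$ is nondecreasing in $\alpha\in(0,1]$ and is at most $\rho_*(t)$. On the torus, $P(\tau\le t)$ is no larger for the independent start than for any $\mathcal A$-start.

*Proof.* Fix $J$, the clocks, and the marks. Let $E_{\mathcal A}$ be conditional expectation in $L^2(\mu_J)$ given the spins outside $\mathcal A$. Under the $\mathcal A$-start, the mean of $f(\sigma(0))f(\xi(0))$ is $\|E_{\mathcal A}f\|^2$. This decreases with $\mathcal A$ and is at least $(\mu_Jf)^2$.

For the first claim, let $f$ be the spin at the origin at time $t$, as a function of the initial configuration. For the second, sum over the indicators $f$ of the classes of initial configurations that have merged by time $t$. ∎

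### 2.2. The Damage Carries Little Information About the Medium

Let $\psi(k)$ be the mean absolute value of a sum of $k$ independent uniform signs. Write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{MI}$ for mutual information. The next lemma bounds a selection bias by mutual information, an idea also used in ref. 17.

**Lemma 2.** Consider a translation-invariant start on $\mathbb Z^d$, any $\beta$, and any fixed time. Put $\mathsf h=1+\Delta\operatorname{Ent}(\delta_0)$. With an absolute constant $C$, and for $0<s<1$,

$$E|S_0|\le C\sqrt{\Delta\rho},\tag{2.2}$$

$$E\Big|\sum_{y\sim0}\big(|S_y|-\psi(k_y)\big)\Big|\le C\Delta\sqrt{\rho\,\mathsf h},\tag{2.3}$$

$$E\Big(\sum_{y\sim0}\big[(1-s)1\{k_y\ge1\}-|S_y|\big]\Big)_+\le C\mathsf h/s.\tag{2.4}$$

*Proof.* Let $\mathcal E$ be a finite set of edges whose translates cover each edge at most $m$ times. Since the couplings are independent, Shearer's inequality gives, for a box $\Lambda$,

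$$\sum_{z\in\Lambda}\operatorname{MI}(J_{\mathcal E+z};\delta_\Lambda)\le m\operatorname{MI}(J;\delta_\Lambda)\le m|\Lambda|\operatorname{Ent}(\delta_0).$$

Letting $\Lambda$ grow, we get $\operatorname{MI}(J_{\mathcal E};\delta_X)\le m\operatorname{Ent}(\delta_0)$ for every finite $X$. Suppose that, for each fixed $\delta$, the average of $e^{G(J_{\mathcal E},\delta_X)}$ over independent signs is at most 2. The entropy inequality then gives

$$EG\le m\operatorname{Ent}(\delta_0)+\log2.\tag{2.5}$$

Let $\mathcal E$ consist of the edges at the neighbors of 0, so that $m=2\Delta$. For fixed $\delta$, the variables $S_y$, $y\sim0$, are independent sums of $k_y$ signs. By the bounded-differences inequality, (2.5) applies to

$$G=r\Big|\sum_{y\sim0}(|S_y|-\psi(k_y))\Big|-\frac{r^2}2\sum_{y\sim0}k_y.$$

Optimizing over $r>0$ gives (2.3). The same argument at a single site, with $m=2$ and $\psi(k)\le\sqrt k$, gives (2.2).

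If $k_y$ is odd, then $|S_y|\ge1$. If $k_y$ is even and positive, then $|S_y|\ge2$ for at least half of the sign choices. In both cases the average of $e^{-2s|S_y|}$ is at most $e^{-2s}\cosh2s\le e^{-2s(1-s)}$. So (2.5) applies to $2s$ times the positive part in (2.4). ∎

Since $p_x\le\beta|S_x|$, (2.1) and (2.2) give $\rho'\le-\rho+C\beta\sqrt{\Delta\rho}$. This proves the upper bound in Theorem 2(i).

### 2.3. Static Large-Deviation Estimates

From here through Section 5 we are in regime II and $d$ is large. The symbol $o(1)$ refers to $d\to\infty$, uniformly in this regime. The letter $q$ denotes quantities that decay faster than every power of $\Delta$. Put

$$H=\sqrt\Delta\,(\log\Delta)^{2/3},\qquad p=\tanh\beta H,\qquad\lambda=\frac{\beta\Delta}{\cosh^2\beta H}.$$

Since $\beta H=o(\log\Delta)$,

$$1+\varepsilon/2\le\lambda\le\Delta^{1/2+o(1)},\qquad\Delta^{-1}\ll p\le\lambda\Delta^{-1/2+o(1)},\qquad1-p=\Delta^{-o(1)}.\tag{2.6}$$

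For the first inequality, note that $\beta H\to0$ if $\beta\le\Delta^{-2/3}$, and $\lambda\to\infty$ otherwise.

Call $x$ *calm* if $|h_x(\sigma)|\le H$ and $|h_x(\xi)|\le H$. At a calm site,

$$(\lambda/\Delta)|S_x|\le p_x\le p.\tag{2.7}$$

**Lemma 3.** For a finite set $X$ inside one sublattice, and $\sigma$ drawn from $\mu_J$,

$$P(|h_x(\sigma)|>H/2\text{ for all }x\in X)\le q^{|X|}.$$

*Proof.* It suffices to treat the torus. Let $\langle\cdot\rangle$ be the Gibbs measure with the sites of $X$ removed. Given $J$, the probability equals

$$\Big\langle\prod_{x\in X}1\{|h_x|>H/2\}\cosh\beta h_x\Big\rangle\Big/\Big\langle\prod_{x\in X}\cosh\beta h_x\Big\rangle.$$

The denominator is at least 1. Average the numerator over the couplings at $X$. The $h_x$ become independent sums of $\Delta$ signs, so by Cauchy–Schwarz each factor is at most $(2e^{-H^2/8\Delta}e^{2\beta^2\Delta})^{1/2}$. ∎

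Let $J_X$ be the matrix $J$ restricted to a set $X$ of sites. Corollary 3.12 of ref. 1 gives, for finite $X$ and an absolute constant $c>0$,

$$P(\|J_X\|\ge3\sqrt\Delta+s)\le|X|e^{-cs^2}\qquad(s\ge0).\tag{2.8}$$

Tile the lattice by cubes of side $d$, called *cells*. A cell is *good* if $J$ restricted to it has norm at most $\frac12\Delta^{3/5}$. A site is *sound* if its cell is good and at most $\sqrt\Delta$ of its neighbors lie outside that cell. Splitting $J$ into the edges within cells and the edges between cells gives

$$\|J_{\{\text{sound sites}\}}\|\le\Delta^{3/5}.\tag{2.9}$$

### 2.4. Regular Sites

Let $\Sigma(z)$ be the set of $2d^2$ sites at graph distance two from $z$. For $x\in\Sigma(z)$, let $\operatorname{dir}(x)$ be the set of one or two coordinates in which $x$ differs from $z$. A set of $m$ coordinates contains $\operatorname{dir}(x)$ for exactly $2m^2$ sites $x$.

Call $z$ *regular* if:

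(R1) $z$ and its neighbors are sound.

(R2) Every site of $\Sigma(z)$ is calm.

(R3) Every set of $m\ge1$ coordinates contains $\operatorname{dir}(x)$ for at most $8pm^2+2m\log^2\Delta$ damaged sites $x\in\Sigma(z)$.

Let $\mathcal I_t$ be the set of irregular sites at time $t$.

Call an $\mathcal A$-start *dilute* if $\mathcal A$ is the union of two sets in a fixed sublattice: a deterministic set with mutual distances at least 5, and a random set that contains sites independently with probabilities at most $1/\Delta$.

**Lemma 4.** There is an absolute constant $C$ such that, with $\theta=\Delta^{-C}d^{-d}$, for every dilute start, every $t$, and every finite union $U$ of cells,

$$E\exp(\theta|\mathcal I_t\cap U|)\le\exp(\theta q|U|).\tag{2.10}$$

*Proof.* By Hölder's inequality, it suffices to cover $\mathcal I_t$ by $\Delta^C$ random sets that each satisfy (2.10) with $\theta=d^{-d}$. A random set $\mathcal X$ with the *product bound* $P(X\subset\mathcal X)\le q^{|X|}$ for all finite $X$ is of this kind, and so are its translates. We also fix a partition of the lattice into at most $\Delta^5$ classes, each with mutual distances at least 5.

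1. Cells fail to be good independently, with probability at most $q$ by (2.8). So their union and its unit translates satisfy (2.10) with $\theta=d^{-d}$. The sites with more than $\sqrt\Delta$ neighbors outside their cell form a periodic set of density $P(\mathrm{Bin}(d,2/d)>\sqrt\Delta)\le q$. This covers the failures of (R1).

2. Cut the time interval $[(t-\Delta)_+,t]$ into at most $\Delta^2$ pieces of length at most $1/\Delta$. Suppose $x$ is not calm at some time in a piece. Then either one of its two fields exceeds $H/2$ in modulus at the left endpoint, or its neighbors ring more than $H/4$ times during the piece. The first event obeys the product bound on each sublattice and for each copy, by Lemma 3. The second obeys it on each class, by independence. Taking translates, we have covered all $z$ for which some site of $\Sigma(z)$ fails to be calm during the interval. This includes the failures of (R2).

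3. Let $\zeta_x=1$ if the last ring of $x$ in the interval has $|u|\le p$. Also let $\zeta_x=1$ if $x$ does not ring in the interval and either $t>\Delta$ or $x\in\mathcal A$. Otherwise let $\zeta_x=0$. If $x$ is calm throughout the interval, then $\eta_x(t)\le\zeta_x$.

   The $\zeta_x$ are independent. They have mean at most $2p$, except at no more than one site of $\Sigma(z)$. By the exponential Markov inequality, the sum of at most $2m^2$ nonexceptional ones exceeds $8pm^2+m\log^2\Delta$ with probability at most $e^{-m\log^2\Delta}$. Summing over all sets of coordinates gives probability $q$. These events are independent for sites $z$ in one class, which covers the remaining failures of (R3). ∎

## 3. A LYAPUNOV FUNCTION FOR THE DAMAGE

This section is deterministic. We construct local variables $a(z)\in[0,1]$ whose sum, up to small errors, grows like an epidemic without recovery.

### 3.1. Definition and Drift Inequality

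For $1\le i\le d$ put

$$T_i(z)=J_{z,z+e_i}S_{z+e_i}-J_{z,z-e_i}S_{z-e_i}=\sum_{x\in\Sigma(z):\,i\in\operatorname{dir}(x)}c_{ix}\delta_x.$$

Here $c_{ix}=\pm1$. The difference is chosen so that $\delta_z$ cancels. Let $K=\log^3\Delta$ and $M=\Delta^{1/10}$, and define

$$\phi(s)=K(1-e^{-|s|/K}),\qquad f(n)=1-(1+n/M)^{-300},$$

$$n(z)=\sum_{i=1}^d\phi(T_i(z)),\qquad a(z)=f(n(z)).$$

Sums over $z\sim z'$ below run over ordered pairs.

**Lemma 5.** If $D$ is a finite union of cells containing $\iota$ irregular sites, then

$$\sum_{z\in D}\mathcal La(z)\ge\Delta^{-2}\sum_{z\sim z'\in D}(1-a(z))\,a(z')-\Delta^2\iota-\Delta^{-27}|D|.\tag{3.1}$$

### 3.2. Drift at One Site

Put $\hat n(z)=n(z)\wedge M^2$ and $F(z)=f'(\hat n(z))$, and set $\phi'(0)=0$. Let $e$ range over the $\Delta$ unit vectors. Since $n(z)\le\sum_e(|S_{z+e}|\wedge K)$, we can choose weights with

$$0\le\omega_e(z)\le|S_{z+e}|\wedge K,\qquad\sum_e\omega_e(z)=\hat n(z).$$

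Put $w_e(z)=\omega_e(z)\operatorname{sgn}S_{z+e}$. For $e=\pm e_j$, put $\chi_e(z)=\pm J_{z,z+e}\,\phi'(T_j(z))$ if $n(z)\le M^2$, and $\chi_e(z)=0$ otherwise. For $z'\sim z$ define

$$G(z,z')=\sum_{e\perp z'-z}\Big[\Big(1-\frac5K\Big)\omega_e(z')+\chi_e(z)\,J_{z+e,z'+e}\,w_e(z')\Big].\tag{3.2}$$

**Lemma 6.** If $z$ is regular and $\mathcal N$ is any set of neighbors of $z$, then

$$\mathcal La(z)\ge F(z)\Big[-(1+o(\lambda))\,\hat n(z)+\frac\lambda\Delta\sum_{z'\in\mathcal N}G(z,z')\Big]-\Delta^{-27}.\tag{3.3}$$

*Proof.* Only rings in $\Sigma(z)$ change $n=n(z)$, each by at most 4. If $n>M^2$, then $|\mathcal La(z)|\le\Delta^{-28}$ and $F(z)\le\Delta^{-30}$, so (3.3) holds. Assume from now on that $n\le M^2$.

1. Let $m$ be the number of $i$ with $T_i\ne0$, so $m\le2n$. For $x\in\Sigma(z)$ put

   $$\ell_x=\sum_{i\in\operatorname{dir}(x)}\phi'(T_i)c_{ix},\qquad\nu_x=\#\{i\in\operatorname{dir}(x):T_i=0\}.$$

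   Then

   $$0\le\sum_x\ell_x\delta_x=\sum_iT_i\phi'(T_i)\le n.\tag{3.4}$$

   The function $\phi(s)+s^2/2K$ is convex, and $|f''|/f'=O(1/M)$. So when $\delta_x$ changes by $r\ne0$, the change of $a(z)$, divided by $F(z)$, is at least

   $$\ell_xr+\nu_x|r|-5/K.\tag{3.5}$$

   If $\nu_x\ge1$, this change is also nonnegative, because $|\phi(s+r)-\phi(s)|\le\phi(r)$. Let $g_x$ be the contribution of the rings of $x$ to $\mathcal La(z)/F(z)$.

2. Suppose $\nu_x=0$. The mean of $r$ is $-\delta_x+p_x\operatorname{sgn}S_x$, and $r\ne0$ with probability at most $\eta_x+p$. Since $|\ell_x|\le2$, (3.5) gives

   $$g_x\ge-(1-p)\ell_x\delta_x-5p-5\eta_x/K.$$

   There are $2m^2$ such sites. By (R3) and (2.6), the last two terms sum to $O(pm^2+m/\log\Delta)=o(\lambda)n$ in absolute value.

3. Suppose $\nu_x\ge1$. A *route* to $x$ is a representation $x=z'+e$ with $z'=z\pm e_i$ and $e=\pm e_j$, $j\ne i$. There are two routes if $|\operatorname{dir}(x)|=2$ and none otherwise. Call a route *open* if $z'\in\mathcal N$ and $T_i=0$. Its *value* is

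   $$\frac\lambda\Delta\,\omega_e(z')\Big[1-\frac5K+\phi'(T_j)c_{jx}\operatorname{sgn}S_x\Big],\tag{3.6}$$

   which is $\lambda/\Delta$ times the corresponding term of (3.2). We claim that $g_x$ is at least $-(1-p)\ell_x\delta_x$ plus the total value of the open routes to $x$.

   If $x$ is damaged, a ring heals it with probability at least $1-p$. No outcome contributes negatively, so $g_x\ge-(1-p)\ell_x\delta_x+\frac12(1-p)$. The total value is at most $4\beta K$, which is less than $\frac12(1-p)$.

   If $x$ is not damaged, use $(\lambda/\Delta)\omega_e(z')\le p_x$, which follows from (2.7). When $\nu_x=2$, we have $g_x\ge p_x(2-5/K)$, which covers both routes. When $\nu_x=1$, we have $g_x\ge0$ and at most one route is open. If one is open, then $g_x$ is at least $p_x$ times the positive part of the bracket in (3.6). This proves the claim.

4. Sum over $x$ and use (3.4). This gives (3.3) with the sum restricted to those $z'=z\pm e_i$ in $\mathcal N$ for which $T_i=0$. At most $2m$ neighbors are missing, and $|G|\le2M^2$. Including them costs at most $4\lambda mM^2/\Delta=o(\lambda)n$. ∎

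### 3.3. Proof of Lemma 5

At a single site, the second term in (3.2) can cancel the first. We show that frustration, through (2.9), prevents this after summation over $z$.

Let $D'$ be the set of regular sites in $D$. Apply Lemma 6 with $\mathcal N$ the set of neighbors in $D'$, and put

$$V=\sum_{z\in D'}F(z)\hat n(z),\qquad W=\frac1\Delta\sum_{z\sim z'\in D'}F(z)\hat n(z').$$

1. Since $f'$ decreases, $F(z)\hat n(z')+F(z')\hat n(z)\ge F(z)\hat n(z)+F(z')\hat n(z')$. Also $F(z)\hat n(z)\le1$, and each site of $D'$ has at least $\Delta-\sqrt\Delta$ neighbors in $D$. Hence

   $$W\ge(1-\Delta^{-1/2})V-\iota.\tag{3.7}$$

2. The sum in (3.2) omits the two weights $\omega_e(z')$ with $e$ parallel to $z'-z$. If $\hat n(z')\ge K^2$, they total at most $2\hat n(z')/K$. Otherwise $F(z)\le2F(z')$, and the omitted weights, summed over $z\sim z'$, total at most $2\hat n(z')$. So the first term of (3.2) contributes at least $(1-o(1))W-4V/\Delta$ to $\Delta^{-1}\sum F(z)G(z,z')$.

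3. Let $X(z,z')$ be the sum of the second terms in (3.2). Then $|X(z,z')|\le4Kn(z)$, and $X$ vanishes unless $\frac12\le n(z)\le M^2$. Split those $z\in D'$ into $O(\log\Delta)$ sets $D_l$, on which $2^{l-1}\le n(z)<2^l$. Put

   $$U_l=\{z'\in D':\hat n(z')\le K^22^l\}.$$

   If $z\in D_l$ and $z'\notin U_l$, then $|X(z,z')|\le4\hat n(z')/K$. Such pairs contribute at most $4W/K$ in absolute value.

4. Let $F_l=f'(2^{l-1})$. Then $F\le F_l$ on $D_l$, and $F_l\le(2K^2)^{301}F$ on $U_l$. For each $e$, the matrix $(J_{z+e,z'+e}1\{e\perp z'-z\})_{z,z'\in D'}$ has norm at most $\Delta^{3/5}+2$, by (R1) and (2.9). Moreover $\sum_e\chi_e(z)^2\le4n(z)$ and $\sum_ew_e(z')^2\le K\hat n(z')$. By Cauchy–Schwarz,

   $$\Big|\sum_{\substack{z\sim z'\\z\in D_l,\ z'\in U_l}}F(z)X(z,z')\Big|\le(\Delta^{3/5}+2)\Big(4F_l\sum_{D_l}F\hat n\Big)^{1/2}\Big(K\sum_{U_l}\hat n\Big)^{1/2}\le\Delta^{3/5+o(1)}V.$$

   After summing over $l$ and dividing by $\Delta$, this is $o(1)V$.

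5. Combining these estimates with (3.7) and $\lambda\ge1+\varepsilon/2$, we get

   $$\sum_{z\in D'}\mathcal La(z)+\Delta^{-27}|D|\ge(1-o(1))\lambda W-(1+o(\lambda))V\ge\frac\varepsilon4W-2\lambda\iota.$$

   At an irregular site, $|\mathcal La(z)|\le\Delta^2/2$. Finally, $F(z)\ge300(1-a(z))/(M+M^2)$ and $a(z')\le300\,\hat n(z')/M$. Therefore

   $$\Delta(1+M)W\ge\sum_{z\sim z'\in D}(1-a(z))\,a(z')-2\Delta\iota,$$

   and (3.1) follows. ∎

## 4. PROOF OF THEOREM 2

We use the following isoperimetric inequality. If $D$ is a box with sides at most $\ell$ and $X\subset D$, then

$$\#\{\text{edges from }X\text{ to }D\setminus X\}\ge\frac{4|X|\,|D\setminus X|}{\ell|D|}.\tag{4.1}$$

Indeed, join each ordered pair of sites by changing the coordinates one after another. Each directed edge is then used at most $\ell|D|/4$ times.

### 4.1. The First Scale

A *1-block* is a cube of side $d^2$ in a tiling that coarsens the cells. Blocks are *adjacent* if they share a face. Divide time into windows $[st_1,(s+1)t_1]$ with $t_1=\Delta^{11}$, and call the time $st_1$ *step* $s$.

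A block is *active* at step $s\ge1$ if the average of $a$ over it is at least $1-1/\Delta$. At step 0 we only require the average to be at least $\Delta^{-6}$.

A block $Q$ is *faulty* in a window if either of the following occurs in that window:

- $\int|\mathcal I_t\cap Q|\,dt\ge\Delta^{-11}|Q|$.
- The martingale part of $\sum_{z\in Q}a(z)$, started from 0, reaches $\Delta^{-9}|Q|$ in modulus.

A block is *bad* if it or an adjacent block is faulty.

Consider the sites of $Q$ that lie in the sublattice of $\mathcal A$ and are at distance at least 5 from the complement of $Q$. Let $\Gamma(Q)$ be a maximal subset of them with mutual distances at least 5. Then $|\Gamma(Q)|\ge|Q|/4\Delta^4$. Call $Q$ *seeded* if $\mathcal A\cap Q=\Gamma(Q)$.

**Lemma 7.** For every dilute start, the following hold at level $j=1$ with $q_1=\exp(-d^{d/2})$. Here $Z$ is any finite set of blocks.

(P1) If a block is not bad in window $s$, and it or an adjacent block is active at step $s$, then it is active at step $s+1$.

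(P2) In each window, all blocks of $Z$ are bad with probability at most $q_j^{|Z|}$.

(P3) If the blocks of $Z$ are seeded with probability 1, then they are all inactive at step 0 with probability at most $q_j^{|Z|}$.

*Proof.* (P1). Let $D$ be one block or the union of two adjacent blocks, none of them faulty. Let $A(t)$ be the average of $a$ over $D$. Apply (4.1) to the random set that contains each $z$ independently with probability $a(z)$. This gives

$$\sum_{z\sim z'\in D}(1-a(z))a(z')\ge\frac2{d^2}(|D|-1)A(1-A).$$

By Lemma 5, for $t'\le t''$ in the window,

$$A(t'')-A(t')\ge\Delta^{-4}\int_{t'}^{t''}A(1-A)\,dt-\Delta^{-8}.\tag{4.2}$$

If $A\ge\frac12\Delta^{-6}$ initially, then $A\ge\frac13\Delta^{-6}$ throughout. If $A$ also stayed below $1-\Delta^{-2}$, the integral term over the whole window would be at least $\Delta/4$, which is impossible. So $A\ge1-\Delta^{-2}-\Delta^{-8}$ at the end of the window, and each block of $D$ is then active.

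(P2). Let $U$ be a union of $r$ blocks, so $|U|=rd^{2d}$. By Lemma 4 and Jensen's inequality in time, all $r$ blocks are faulty for the first reason with probability at most $\exp(-rd^d\Delta^{-C})$.

For the second reason, stop each martingale when it reaches the threshold, and add the martingales with one of the $2^r$ choices of signs. The sum has jumps at most $\Delta^2$ and predictable quadratic variation at most $\Delta^6t_1|U|$. Freedman's inequality gives a bound of the same form.

If all blocks of $Z$ are bad, then among at most $(\Delta+1)|Z|$ specified blocks at least $|Z|/(2\Delta+2)$ are faulty for the same reason. A union bound gives (P2).

(P3). Given $J$ and $\sigma(0)$, the sites $x\in\Gamma(Q)$, $Q\in Z$, are damaged independently. Each has probability at least $(1-p)/2=\Delta^{-o(1)}$ if $|h_x(\sigma(0))|\le H$. A damaged $x$ is the only damaged site of $\Sigma(x+2e_1)$, so $a(x+2e_1)\ge1/M$. Hence $Q$ is active once it has $M\Delta^{-6}|Q|$ damaged sites.

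Now use Lemma 3 for the event that half of the sites in $\bigcup_{Q\in Z}\Gamma(Q)$ have a field above $H$ in modulus, and Chernoff's bound on its complement. ∎

### 4.2. Renormalization

Property (P2) involves one window at a time and gives no independence between windows. It can nevertheless be iterated, because a large block has many more sub-blocks than its window has sub-windows.

Given level $j$ and an integer $R=R_j$, a $(j+1)$-block is a cube of $R^d$ $j$-blocks, and $t_{j+1}=R^2t_j$. A $(j+1)$-block is:

- *active* if a fraction at least $1-1/R$ of its sub-blocks is active at that time;
- *bad* in a window if, in some sub-window, it and its adjacent blocks together contain more than $R^{d-3}$ bad sub-blocks;
- *seeded* if all its sub-blocks are seeded.

**Lemma 8.** Suppose that $R\ge\Delta^{10}$ and that (P1)–(P3) hold at level $j$ with $q_j\le R^{-2d}$. Then they hold at level $j+1$ with $q_{j+1}=\exp(-R^{d-6})$. Moreover:

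(P4) If a $(j+1)$-block is active at the start of a window and not bad in it, then its fraction of inactive sub-blocks stays at most $1/R$ during the window.

*Proof.* Let $D$ be a block that is not bad, or its union with an adjacent block. Let $y$ be the fraction of inactive sub-blocks in $D$, and $y'$ its value one step later. By (P1) at level $j$ and (4.1),

$$y'\le y-\frac{2y(1-y)}{\Delta R}+R^{-3}.$$

For $y\le3/4$ this gives $y'\le(1-\frac1{2\Delta R})y+R^{-3}$. So if $y\le3/4$ initially, then $y$ never exceeds the larger of its initial value and $2\Delta/R^2$. After $R^2$ steps it is at most $e^{-R/2\Delta}+2\Delta/R^2\le1/(2R)$. This proves (P1) and (P4).

Suppose all blocks of $Z$ are bad. Then at least $|Z|/R^2$ of them are bad because of the same sub-window. In that sub-window, at least $r=|Z|R^{d-5}/(\Delta+1)$ out of at most $(\Delta+1)|Z|R^d$ specified sub-blocks are bad. This has probability at most

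$$R^2\big(e(\Delta+1)^2R^5q_j\big)^r\le\exp(-|Z|R^{d-6}),$$

which is (P2). Likewise, the probability in (P3) is at most $(eRq_j)^{|Z|R^{d-1}}$. ∎

Take $R_1=\Delta^{10}$ and $R_{j+1}=R_j^2$. The hypothesis of Lemma 8 then holds at every level. It would also hold with $R_{j+1}$ replaced by any integer in $[\Delta^{10},e^{R_j}]$.

### 4.3. Survival

Say that a seeded 1-block $Q$ *succeeds* if, for every $j$, the $j$-block $Q_j$ containing it is active at time $t_j$. Suppose $Q_j$ is active at time $t_j$ and no sub-block of $Q_{j+1}$ is bad before time $t_{j+1}$. Then (P1) makes all these sub-blocks active at time $t_{j+1}$, since $dR_j<R_j^2$. So for every dilute start in which $Q$ is seeded,

$$P(Q\text{ does not succeed})\le2q_1+\sum_{j\ge1}R_j^{d+2}q_j\le\Delta^{-10}.\tag{4.3}$$

*Proof of Theorem 2(ii).* Take $\mathcal A=\Gamma(Q)$. An active block has damage in or near it, so (4.3) gives $P(\tau=\infty)>0$ for this start. The two initial configurations are joined by finitely many single flips. Flipping a fixed finite set of spins preserves the null sets of $\mu_J$. If a single flip healed almost surely, then all the intermediate configurations would merge almost surely, a contradiction. ∎

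*Proof of Theorem 2(i).* Only the lower bound remains. By Lemma 1 we may assume $\alpha\le1/\Delta$.

Given the sublattice, the start is dilute, and the 1-blocks are seeded independently with probabilities bounded away from 0. Conditioning one block to be seeded leaves the start dilute. Let $m_j$ be the mean number of seeded 1-blocks in a $j$-block. Their number exceeds $m_j/2$ with probability tending to 1 as $j\to\infty$. By (4.3), the mean number of them that do not succeed is at most $\Delta^{-10}m_j$. Thus, for large $j$, a $j$-block is inactive at time $t_j$ with probability at most $3\Delta^{-10}$.

Now let $t_j\le t<t_{j+1}$. For $i\le j$, let $y_i$ be the probability that an $i$-block is inactive at the last multiple of $t_i$ not exceeding $t$. By translation invariance it does not depend on the block. Properties (P1), (P2), and (P4) give

$$y_j\le3\Delta^{-10}+R_j^2q_j,\qquad y_i\le y_{i+1}+q_{i+1}+1/R_i.$$

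Hence $y_1\le1/\Delta$. With (4.2), this yields $\limsup_{t\to\infty}E(1-a(0))\le3/\Delta$, and therefore

$$\limsup_{t\to\infty}P(n(0)\le M)\le C/\Delta\qquad(0<\alpha\le1/\Delta).\tag{4.4}$$

Since $En(0)\le4d^2\rho_\alpha(t)$, the lower bound follows. ∎

*Proof of Theorem 2(iii).* Let $j$ be the smallest integer with $e^{R_{j-1}}\ge L$. For large $L$, the $j$-blocks have side $L_j\le d^2\log^4L$. Replace $R_j$ by $R=\lfloor L/(4L_j)\rfloor$.

Everything that enters the definitions for one $(j+1)$-block and its adjacent blocks lies in a cube of side $3L/4+o(L)$. Lemmas 4–8 therefore apply to it on the torus. Seed this block. By (P1)–(P3), it is active at steps $0,\dots,s$ with probability at least $1-(s+1)\exp(-R^{d-6})$.

Take $s=\lceil\exp(L^{d-7})\rceil$ and note that $R^{d-6}\ge L^{d-13/2}$ for large $L$. Lemma 1 transfers the bound to the independent start. ∎

## 5. PROOF OF THEOREM 3

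Let $\beta=b/\Delta$. Constants may now depend on $b$. By Lemma 1 it suffices to prove the lower bound uniformly for $\alpha\le1/\Delta$, and the upper bound for $\alpha=*$. Write $\bar E$ for $\limsup_{t\to\infty}E$, and put

$$v_z=\sum_{y\sim z}p_y.$$

By (2.1), $(\Delta\rho)'=-\Delta\rho+Ev_0$. So it is enough to show that $v_0$ is close to $\kappa(b)$.

Theorem 2(i) gives $\bar E\eta_0\le C/\Delta$, so $\mathsf h\le C\log\Delta$ in Lemma 2 at large times. By (2.7), the bound $p_y\le\beta|S_y|$, and Lemma 3,

$$\bar E\Big|v_0-\beta\sum_{y\sim0}|S_y|\Big|\le C\Delta^{-1}\log^2\Delta.\tag{5.1}$$

With (2.3), this gives

$$\bar E\Big|v_0-\frac b\Delta\sum_{y\sim0}\psi(k_y)\Big|=o(1).\tag{5.2}$$

Since $\psi(k)^2\le k$, the average in (5.2) has bounded second moment at large times. Hence, for $\theta>0$,

$$\bar E(v_0-\theta)_+\le C/\theta+o(1).\tag{5.3}$$

### 5.1. Growth to Density of Order $1/d$

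**Lemma 9.** For $0<\theta\le1$, uniformly in $0<\alpha\le1/\Delta$,

$$\bar E(\theta-v_0)_+\le C\theta^2+o(1).$$

*Proof.* Call $y\sim0$ *covered* if it has a damaged neighbor other than 0, and let $Y$ be the number of covered sites. Put $b'=(1+b)/2$. By (2.4) and (5.1),

$$\bar E(b'Y-\Delta v_0)_+\le C\log^2\Delta.\tag{5.4}$$

Let $\mathcal D(m)=\bar E(1-Y/m)_+$. Since $n(0)\le KY$, (4.4) gives $\mathcal D(m)\le C/\Delta$ for $m\le\Delta^{1/20}$. We claim that

$$\mathcal D(m)\le\mathcal D(m/b')+C(m^{-1/2}+m/\Delta)\qquad(\Delta^{1/20}\le m\le\Delta).\tag{5.5}$$

Iterating this gives $\mathcal D(m)\le Cm/\Delta+o(1)$. The lemma then follows from (5.4) with $m=\theta\Delta/b'$.

To prove (5.5), let $\Psi(Y)$ be the average of $(m+s-Y)_+$ over $s\in[0,\sqrt m]$. It is convex, satisfies $-1\le\Psi'\le0$ and $\Psi''\le m^{-1/2}$, and vanishes for $Y\ge m+\sqrt m$.

A ring changes $Y$ by at most 2. The downward jumps, weighted by their sizes, have total rate at most $Y$. The upward jumps have weighted rate

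$$\sum_{y\text{ not covered}}(v_y-p_0)\ge(\Delta-Y)\frac m\Delta-\Xi,\qquad\Xi=\sum_{y\sim0}\Big(\frac m\Delta-v_y\Big)_++\Delta p_0.$$

By convexity,

$$\begin{aligned}\mathcal L\Psi(Y)&\le Y|\Psi'(Y-2)|-m(1-Y/\Delta)|\Psi'(Y+2)|+\Xi\\&\le-\Psi(Y)+\Xi+C(\sqrt m+m^2/\Delta).\end{aligned}$$

By (5.4) and translation invariance, $\bar E\,\Xi\le m\mathcal D(m/b')+C\log^2\Delta$. Since $\Psi(Y)\ge(m-Y)_+$, (5.5) follows. ∎

### 5.2. The Mean-Field Equation

Let $g(\theta)=E\psi(\mathrm{Poisson}(\theta))$. The increment $\psi(k+1)-\psi(k)$ is the probability that a sum of $k$ signs vanishes, so it lies in $[0,1]$. It follows that

$$g'(\theta)=e^{-\theta}I_0(\theta),\qquad g(\theta)=\theta e^{-\theta}[I_0(\theta)+I_1(\theta)].$$

Thus $g$ is increasing, strictly concave, and unbounded, with $g'(0)=1$ and $g(\theta)\le\sqrt\theta$. The unique positive fixed point of $bg$ is $\kappa(b)$.

**Lemma 10.** For each $\theta>0$ and either choice of sign, uniformly in $\alpha$,

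$$\bar E\big(\pm[v_0-bg(\theta)]\big)_+\le b\,\bar E\big(\pm[v_0-\theta]\big)_++o(1).$$

*Proof.* Consider the chain on $\{0,1,\dots\}$ that jumps up at rate $\theta$ and down at rate $k$ from state $k$. Let $\Phi_s(k)$ be the mean of $\psi$ at time $s$ for this chain started from $k$. Then $\nabla\Phi_s(k)=\Phi_s(k+1)-\Phi_s(k)$ lies in $[0,e^{-s}]$, and $\Phi_s(k)\to g(\theta)$ as $s\to\infty$.

The process $k_y$ jumps up at rate $v_y-r_y$ and down at rate $k_y-r_y$, where $r_y=\sum_{x\sim y}p_x\eta_x$. By (2.7) and Lemma 3, $\bar Er_y=o(1)$. Dynkin's formula gives

$$\psi(k_y(t))=\Phi_t(k_y(0))+\int_0^t\Big[(v_y-\theta)\nabla\Phi_{t-s}(k_y)+O(e^{-(t-s)}r_y)\Big]ds+\mathcal M_y,$$

where $\mathcal M_y$ is the terminal value of a martingale.

Average over $y\sim0$. A change of $\eta_x$ at time $s$ moves the averaged martingale by at most $2e^{-(t-s)}/\Delta$ if $x\in\Sigma(0)$, and by at most $e^{-(t-s)}$ if $x=0$. At large times each $\eta_x$ changes at mean rate $O(1/\Delta)$. So the averaged martingale has variance $O(1/\Delta)$ as $t\to\infty$. The lemma now follows from (5.2) and $0\le\nabla\Phi_{t-s}\le e^{-(t-s)}$. ∎

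*Proof of Theorem 3.* Given $\theta_0>0$, define $\theta_j$ by $bg(\theta_{j+1})=\theta_j$.

If $\theta_0<\kappa(b)$, then $\theta_j\downarrow0$ and $\theta_{j+1}/\theta_j\to1/b$. Lemmas 9 and 10 give, for each fixed $j$,

$$\bar E(\theta_0-v_0)_+\le Cb^j\theta_j^2+o(1).$$

If $\theta_0>\kappa(b)$, then $\theta_j\uparrow\infty$ and $\theta_{j+1}\ge(\theta_j/b)^2$. Lemma 10 and (5.3) give

$$\bar E(v_0-\theta_0)_+\le Cb^j/\theta_j+o(1).$$

Both $b^j\theta_j^2$ in the first case and $b^j/\theta_j$ in the second tend to 0. Let $d\to\infty$, then $j\to\infty$, and finally $\theta_0\to\kappa(b)$. ∎

## 6. PROOF OF THEOREM 4

We use two known results on measures $\nu\propto\exp(\frac12\langle\sigma,A\sigma\rangle+\langle\gamma,\sigma\rangle)$, where $A$ is positive semidefinite and $\gamma$ is an arbitrary field. The gap is that of the Glauber dynamics with rate-one clocks.

(a) If $\|A\|<1$, then the spectral gap is at least $1-\|A\|$ (Theorem 1 of ref. 10).

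(b) Suppose the covariance matrix has norm at most $\chi$ for every interaction $sA$, $0\le s\le1$, and every field. Then the gap is at least $c\,e^{-C\|A\|\chi}$, with absolute constants. This is the stochastic localization bound of ref. 6.

We combine them with a block version of disagreement percolation [2]. Localization has been combined with a separate treatment of exceptional regions for sparse random graphs in ref. 14.

Tile the torus by a grid of boxes with sides between $d^3$ and $2d^3$. Measure distances between boxes in the maximum norm of the grid. Let $Q^+$ be the union of the boxes within distance 1 of $Q$, and call $Q$ *weak* if $\beta\|J_{Q^+}\|\le1/4$. By (2.8), a box is weak with probability at least $1-d^{-d}$ when $c_0$ is small and $d$ is large. Steps 1–3 hold simultaneously for all fields and all inverse temperatures in $[0,\beta]$.

1. *If $Q$ is weak, then the spins outside $Q^+$ change the law of the spins in $Q$ by at most $d^{-d}$ in total variation, even when some spins in $Q^+\setminus Q$ are held fixed.*

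   By (a), the dynamics $P_t$ on the free spins of $Q^+$ has gap at least $1/2$. Let $|f|\le1$ depend on the spins in $Q$, and let $x$ lie on the inner boundary of $Q^+$. Take $t=d^2/50$ and $r=\lfloor d^3/3\rfloor$. A chain of $r$ successive rings at neighboring sites of $Q^+$ occurs by time $t$ with probability at most $|Q^+|(e\Delta t/r)^r$. In its absence, $f$ and $\sigma_x$ at time $t$ are determined by disjoint sets of clocks. Hence

   $$|\operatorname{Cov}(f,\sigma_x)|\le|\operatorname{Cov}(P_tf,P_t\sigma_x)|+e^{-d^2}\le2e^{-d^2/50}.$$

   Flipping one spin outside $Q^+$ reweights the measure by at most one factor $e^{\pm2\beta\sigma_x}$. This changes the mean of $f$ by $O(e^{-d^2/50})$. There are $e^{O(d\log d)}$ boundary spins, which proves the claim.

2. Condition the torus measure on two different configurations in a box $Q_0$. Declare $Q_0$ revealed and *dirty*. While there is an unrevealed box $Q$ at distance exactly 2 from the dirty set, reveal it in both systems, using an optimal coupling of the two conditional laws. Declare it dirty if the outcomes differ.

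   When $Q$ is chosen, $Q^+$ contains no dirty box. By step 1, $Q$ becomes dirty with conditional probability at most $\pi_Q$, where $\pi_Q=d^{-d}$ if $Q$ is weak and $\pi_Q=1$ otherwise. So, given $J$, any fixed set of boxes other than $Q_0$ becomes entirely dirty with probability at most $\prod\pi_Q$.

   When the procedure stops, the unrevealed boxes at distance at least 3 from the dirty set have the same boundary condition in both systems. We couple them identically. All disagreements then lie within distance 1 of the dirty set.

3. Suppose more than $5^dm$ boxes are dirty. Take a maximal family of dirty boxes that contains $Q_0$ and has mutual distances at least 3. It has more than $m$ elements and is connected by steps of length at most 6. So it contains a family with the same properties consisting of $Q_0$ and exactly $m$ other boxes.

   There are at most $(e\,13^d)^m$ such families. Let $w_m(Q_0)$ be the sum over them of $\prod_{Q\ne Q_0}\pi_Q$. The factors in each product are independent, so

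   $$Ew_m(Q_0)\le(2e\,13^dd^{-d})^m\le e^{-2m}.$$

   With probability tending to 1, $w_m(Q_0)\le N^2e^{-m}$ for all $m$ and $Q_0$. For such $J$, the expected number of disagreements is at most $C(d)\log N$. Applying this to the measures conditioned on $\sigma_x=\pm1$ gives

   $$\max_x\sum_y|\operatorname{Cov}(\sigma_x,\sigma_y)|\le C(d)\log N.$$

4. Apply (b) with $A=\beta J+\beta\Delta\,\mathrm{Id}$ and $\chi=C(d)\log N$. The gap is at least $N^{-C(d)}$. Since $\min_\sigma\mu_J(\sigma)\ge e^{-C(d)N}$, the mixing time is polynomial in $N$. ∎
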